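\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mom}{\xrightarrow{\ \mathrm{mom}\ }}
\allowdisplaybreaks

\title{Height Fluctuations of Wigner Corners via Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Raposo on complex Hermitian Wigner matrices with all moments finite and $\E[X_{1,2}^2]=0$. The theorem says that the centered height function of the corners, tested against polynomials, converges in moments to a Gaussian Free Field whose first two Fourier modes are rescaled. We start from the expansion of the characteristic polynomial into centered cycles, which Koehler and Leung used for a single matrix. One elementary count gives the limits of all joint moments of its coefficients, for all corners at once, and the theorem follows by taking the logarithm of a formal power series.
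\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\subsection{Overview}
The eigenvalues of the nested corners of a Hermitian matrix interlace, so they can be encoded by a stepped surface. Borodin \cite{Bo} showed that for Wigner matrices with the second and fourth moments of the Gaussian ensembles, this surface fluctuates like the Gaussian Free Field (GFF). Raposo \cite{Ra} allowed an arbitrary variance on the diagonal and an arbitrary fourth moment off it, and found a GFF with two rescaled Fourier modes.

Our purpose is to give a simpler proof of Raposo's theorem. The arguments of \cite{Bo,Ra} expand traces into closed walks, and most of the work goes into the ways in which walks can meet themselves and each other. We expand the determinant, where only disjoint simple cycles occur, and recover the traces from its logarithm. Koehler and Leung \cite{KL} recently took this route for a single matrix, and we use their expansion. What we add is a direct computation of the limiting joint moments of its coefficients, for any number of corners. After that computation, only algebra with formal power series remains.

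\begin{definition}\label{DefModel}
An $(a,b)$-Wigner matrix is a Hermitian array $M=(X_{i,j})_{i,j\geq1}$ whose entries on and above the diagonal are independent, centered, and have finite moments of all orders. The diagonal entries share one law, the entries above the diagonal share another, and
\begin{equation*}
\E[X_{1,1}^2]=a,\qquad \E[X_{1,2}^2]=0,\qquad \E|X_{1,2}|^2=1,\qquad \E|X_{1,2}|^4=b.
\end{equation*}
\end{definition}

Necessarily $a\geq0$ and $b\geq1$, and the GUE has $(a,b)=(1,2)$. Write $M_m$ for the upper left $m\times m$ corner of $M$. The height function $\textup{H}(x,y)$ is the number of eigenvalues of $M_{\lfloor y\rfloor}$ in $(-\infty,x]$.

The limit is the centered generalized Gaussian field $\mathfrak{C}_{a,b}$ on the upper half-plane $\mathbb{H}$ with covariance kernel
\begin{equation*}
\begin{split}
\mathcal{K}(z,w)=-\frac{1}{2\pi}\ln\Big|\frac{z-w}{z-\bar w}\Big|
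&+\frac{a-1}{\pi}\min(|z|,|w|)^2\,\Im\Big(\frac1z\Big)\Im\Big(\frac1w\Big)\\
&+\frac{b-2}{2\pi}\min(|z|,|w|)^4\,\Im\Big(\frac1{z^2}\Big)\Im\Big(\frac1{w^2}\Big).
\end{split}
\end{equation*}
As in \cite{Bo,Ra}, the field is tested along semicircles centered at the origin. These integrals are jointly Gaussian, and their covariances are the corresponding double integrals of $\mathcal{K}$. We orient the semicircles from left to right.

\begin{theorem}[{\cite[Theorem 1.4]{Ra}}]\label{ThmMain}
Let $M$ be an $(a,b)$-Wigner matrix. For integers $k\geq0$ and reals $t>0$ set
\begin{align*}
\mathcal{M}_{k,t}&:=\sqrt{\pi}\int_{\R}x^k\big[\textup{H}(\sqrt n x,nt)-\E\textup{H}(\sqrt n x,nt)\big]\,dx,\\
\mathcal{Z}_{k,t}&:=\int_{z\in\mathbb{H},\,|z|^2=t}x(z)^k\,\mathfrak{C}_{a,b}(z)\,\frac{dx(z)}{dz}\,dz,\qquad x(z)=2\Re(z).
\end{align*}
As $n\to\infty$, every joint moment of the family $(\mathcal{M}_{k,t})_{k,t}$ converges to the corresponding joint moment of $(\mathcal{Z}_{k,t})_{k,t}$.
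\end{theorem}

The parameters enter the proof only through the sequence
\begin{equation*}
\sigma_1:=a,\qquad \sigma_2:=b-1,\qquad \sigma_j:=1\quad\text{for }j\geq3.
\end{equation*}
For the matrix, $\sigma_j$ is the variance of the product of the entries along a cycle of length $j$. For the field, it is the factor multiplying the variance of the $j$-th mode.

\begin{definition}\label{DefModes}
For $j\geq1$, the $j$-th mode of a field $\mathfrak{C}$ on $\mathbb{H}$ is the process
\begin{equation*}
t\longmapsto\frac{2t^{j/2}}{\sqrt\pi}\int_0^\pi\mathfrak{C}(\sqrt t e^{\ii\theta})\sin(j\theta)\,d\theta,\qquad t>0.
\end{equation*}
\end{definition}

Raposo also obtained $\mathfrak{C}_{a,b}$ from the GFF by adding noise and conditioning. This takes a few lines once the modes are known, so we include it, with his five cases merged into one statement.

\begin{theorem}[{\cite[Theorem 1.6]{Ra}}]\label{ThmField}
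Let $a\geq0$ and $b\geq1$. Let $\mathfrak{G}=\mathfrak{C}_{1,2}$ be the GFF, let $B_1,B_2$ be standard Brownian motions, all three independent, and put
\begin{equation*}
\eta_j(\sqrt te^{\ii\theta}):=-\frac{B_j(t^j)}{\sqrt{\pi jt^j}}\sin(j\theta),\qquad j=1,2.
\end{equation*}
Then $\mathfrak{C}_{a,b}$ has the law of $\mathfrak{G}+\sum_{j:\,\sigma_j>1}\sqrt{\sigma_j-1}\,\eta_j$ under the following conditioning: for each $j$ with $\sigma_j<1$, the $j$-th mode of $\mathfrak{G}+\sqrt{\sigma_j/(1-\sigma_j)}\,\eta_j$ vanishes identically.
\end{theorem}

Written out in full, the proof of Theorem \ref{ThmMain} in \cite{Ra} has four parts, following \cite{Bo} and \cite[Section 2.1.7]{AGZ}. One shows that the joint moments of centered traces are dominated by pairings of walks. One classifies and counts the dominant pairs, which are glued trees or glued unicyclic graphs. One sums the count with the Catalan convolution formula. Finally, one turns the sum into a double contour integral and integrates by parts to reach $\mathcal{K}$. Smooth test functions are treated in \cite{LRS}. Non-backtracking walks give a cleaner version of the trace method \cite{So,JSW}, but the exact identity behind it needs entries of modulus one and a zero diagonal, which forces $(a,b)=(0,1)$.

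Our proof replaces the first three parts by an exact identity (Lemma \ref{LemDet}), a three-term recurrence, and a count of sets of disjoint cycles (Lemma \ref{LemCount}). The result comes out already diagonal in the modes, so the fourth part reduces to summing a geometric series (Lemma \ref{LemField}). We quote no result from random matrix theory, not even the semicircle law.

The closest earlier work is \cite{KL}. Its Theorem 3.3 states that the characteristic polynomial of one Wigner matrix, divided by its mean, converges in law away from $[-2,2]$ to a normalized exponential of a Gaussian analytic function. A central limit theorem for linear statistics is deduced from this. These results need only four moments and also cover $\alpha$-determinants, and we do not reprove them. Their proof passes through second moment estimates for a gas of cycles, a Gaussian limit for cycle sums, and a functional limit theorem. Theorem \ref{ThmMain} asks for several corners and for all moments, but each moment involves only finitely many Taylor coefficients. We therefore need no bounds on tails of series or on the location of the eigenvalues. Nor do we have to remove the constraint that the cycles be disjoint. That constraint is what excludes the terms $p=q$ from \eqref{EqTarget} below, and so it produces the normalized exponential directly.

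\subsection{Acknowledgments}
Both theorems are due to Raposo, as is the idea of proving Theorem \ref{ThmField} mode by mode. The exact resummation over matchings in Lemma \ref{LemDet}, and the exponential form of the limit for one matrix, are due to Koehler and Leung \cite{KL}. They build on the relation between expected characteristic polynomials and matchings found by Godsil and Gutman \cite{GG}. Exponentials of Gaussian series appeared earlier as limits of characteristic polynomials in \cite{BCG,FG}, where the limit is identified in the opposite direction, from traces to determinants. The vertex count in Lemma \ref{LemCount} is the standard one for sums over single cycles, see \cite[Lemma 3.4]{BCG}. Our observation is that it applies just as easily to the coefficients of the determinant, although their limits are not Gaussian in general.

\section{Proof of Theorem \ref{ThmMain}}\label{SecMain}

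All series in the variables $y,u,u_1,u_2,\dots$ are formal power series. Their expectations, integrals and limits are taken coefficient by coefficient. For random series indexed by $t>0$, the symbol $\mom$ means that all joint moments of the coefficients converge as $n\to\infty$, jointly in $t$. By linearity of expectation, convergence of joint moments is preserved when we apply polynomials in finitely many of the variables. The polynomials may depend on $n$, as long as their degrees are bounded and their coefficients converge. In particular, we may subtract expectations.

We first describe the limit. Let $Y_j(t)$ be the $j$-th mode of $\mathfrak{C}_{a,b}$, and set
\begin{equation*}
\mathcal{Y}_t(u):=\sum_{j\geq1}Y_j(t)u^j.
\end{equation*}
Let $g_t=y+ty^3+\cdots$ be the unique series in $y$ satisfying
\begin{equation}\label{EqG}
g_t=y+t\,y\,g_t^2.
\end{equation}

\begin{lemma}\label{LemField}
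For $s,t>0$ and $j,j'\geq1$ we have
\begin{gather}
\E[Y_j(s)Y_{j'}(t)]=\mathbf{1}_{j=j'}\,\frac{\sigma_j}{j}\min(s,t)^j,\label{EqModes}\\
\sum_{k\geq0}\mathcal{Z}_{k,t}\,y^{k+1}=\sqrt\pi\,\mathcal{Y}_t(g_t).\label{EqZ}
\end{gather}
\end{lemma}

\begin{proof}
Let $z=\sqrt se^{\ii\theta}$ and $w=\sqrt te^{\ii\phi}$ with $s\leq t$. Expanding $\ln|1-z/w|$ and $\ln|1-z/\bar w|$ with the Taylor series of the logarithm, and using $\Im(z^{-j})=-s^{-j/2}\sin(j\theta)$, we get
\begin{equation*}
\mathcal{K}(z,w)=\frac1\pi\sum_{j\geq1}\frac{\sigma_j}{j}\Big(\frac st\Big)^{j/2}\sin(j\theta)\sin(j\phi).
\end{equation*}
The series converges in $L^2(d\theta\,d\phi)$, also when $s=t$. Orthogonality of the sines gives \eqref{EqModes}.

Next, $\mathcal{Z}_{k,t}$ is the integral of $\mathfrak{C}_{a,b}(\sqrt te^{\ii\theta})$ against $(2\sqrt t\cos\theta)^k\,2\sqrt t\sin\theta\,d\theta$ on $(0,\pi)$. Multiply these test functions by $y^{k+1}$ and sum over $k$. Since $y=g_t/(1+tg_t^2)$, the result is
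\begin{equation*}
\frac{2y\sqrt t\sin\theta}{1-2y\sqrt t\cos\theta}
=\frac{2g_t\sqrt t\sin\theta}{1-2g_t\sqrt t\cos\theta+tg_t^2}
=2\sum_{j\geq1}t^{j/2}g_t^{\,j}\sin(j\theta).
\end{equation*}
By Definition \ref{DefModes}, this proves \eqref{EqZ}.
\end{proof}

We turn to the matrix. Write $W_m:=M_m/\sqrt n$ and $[m]:=\{1,\dots,m\}$. A \emph{cycle} of length $j\geq1$ in $[m]$ is a sequence $c=(v_1,\dots,v_j)$ of distinct elements of $[m]$, taken up to rotation. There are $m(m-1)\cdots(m-j+1)/j$ such cycles. The \emph{edges} of $c$ are the sets $\{v_1,v_2\},\dots,\{v_j,v_1\}$, so a cycle of length $1$ or $2$ has a single edge. The only cycles with the same edges as $c$ are $c$ and its reversal $\bar c$, and $c=\bar c$ exactly when $j\leq2$. Define the weight
\begin{equation*}
\omega(c):=-n^{-j/2}\big(X_{v_1,v_2}X_{v_2,v_3}\cdots X_{v_j,v_1}-\mathbf{1}_{j=2}\big).
\end{equation*}
Because of the term $\mathbf{1}_{j=2}$, every weight is a product of \emph{centered} factors, one for each edge, and each factor depends only on the matrix entry at that edge. Definition \ref{DefModel} gives
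\begin{equation}\label{EqPair}
\E[\omega(c)\omega(\bar c)]=\sigma_jn^{-j}\quad\text{for }j\geq1,\qquad\qquad \E[\omega(c)^2]=0\quad\text{for }j\geq3.
\end{equation}

A \emph{configuration} $\gamma$ is a possibly empty set of vertex-disjoint cycles. Let $|\gamma|$ be its number of vertices, let $\omega(\gamma):=\prod_{c\in\gamma}\omega(c)$, and set
\begin{equation*}
F_m(u)=\sum_{k\geq0}A_{k,m}u^k:=\sum_{\gamma\text{ in }[m]}\omega(\gamma)u^{|\gamma|}.
\end{equation*}
A \emph{matching} of $[m]$ is a possibly empty set $\mu$ of disjoint two-element subsets of $[m]$. We will need the deterministic polynomial
\begin{equation*}
h_m(y):=\sum_{\mu\text{ matching of }[m]}(-y^2/n)^{\#\mu},
\end{equation*}
which is a reversed and rescaled Hermite polynomial with constant term $1$.

\begin{lemma}[cf.\ \cite{KL}]\label{LemDet}
We have $\displaystyle\det(1-yW_m)=\sum_{k=0}^mA_{k,m}\,y^k\,h_{m-k}(y)$.
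\end{lemma}

\begin{proof}
Expand the determinant into principal minors, and each minor into permutations. A permutation of a subset of $[m]$ is a configuration, and a cycle of length $j$ has sign $(-1)^{j-1}$. Hence $\det(1-yW_m)$ is a sum over configurations, in which a cycle $c$ of length $j$ carries the factor
\begin{equation*}
-y^jn^{-j/2}X_{v_1,v_2}\cdots X_{v_j,v_1}=y^j\omega(c)-\mathbf{1}_{j=2}\,\frac{y^2}{n}.
\end{equation*}
Multiply out. The cycles for which we select the first term form a configuration $\gamma$. Those for which we select the second form an arbitrary matching of the $m-|\gamma|$ vertices outside $\gamma$. The sum over this matching is $h_{m-|\gamma|}(y)$.
\end{proof}

The next lemma contains all of the probability in the proof.

\begin{lemma}\label{LemCount}
We have $F_{\lfloor nt\rfloor}(u)\mom\exp\big(\mathcal{Y}_t(u)-\tfrac12\E[\mathcal{Y}_t(u)^2]\big)$.
\end{lemma}

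\begin{proof}
Fix $t_1,\dots,t_r>0$, not necessarily distinct, and put $m_p:=\lfloor nt_p\rfloor$ and $t_{pq}:=\min(t_p,t_q)$. We will show that
\begin{equation}\label{EqTarget}
\lim_{n\to\infty}\E\prod_{p=1}^rF_{m_p}(u_p)=\prod_{p<q}\,\prod_{j\geq1}\exp\Big(\frac{\sigma_j}{j}\,t_{pq}^j\,(u_pu_q)^j\Big).
\end{equation}
This suffices. Every joint moment of the coefficients is a coefficient of such an expected product. Moreover, the Gaussian identity $\E e^G=e^{\E[G^2]/2}$ holds for the formal series $G=\sum_p\mathcal{Y}_{t_p}(u_p)$, since it holds for each truncation of $G$ at all real $u_1,\dots,u_r$. So the expected product of the claimed limits is $\exp\big(\sum_{p<q}\E[\mathcal{Y}_{t_p}(u_p)\mathcal{Y}_{t_q}(u_q)]\big)$, which by \eqref{EqModes} is the right side of \eqref{EqTarget}.

Fix a monomial $u_1^{k_1}\cdots u_r^{k_r}$ of total degree $k$. Its coefficient in $\E\prod_pF_{m_p}(u_p)$ is the sum of $\E[\omega(\gamma_1)\cdots\omega(\gamma_r)]$ over configurations $\gamma_p$ in $[m_p]$ with $|\gamma_p|=k_p$. The terms are uniformly $O(n^{-k/2})$, because the entries have finite moments. A term vanishes if some edge belongs to exactly one $\gamma_p$. In the other terms every edge that is used, and hence every vertex that is used, belongs to at least two of the $\gamma_p$. If in addition some vertex belongs to three, then at most $(k-1)/2$ vertices are used. There are $O(n^{(k-1)/2})$ such tuples, so their total contribution tends to $0$.

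We are left with tuples in which every edge used is shared and every vertex used belongs to exactly two configurations. Suppose that $c\in\gamma_p$ and $c'\in\gamma_q$, with $p\neq q$, have a common vertex $v$. No third configuration contains $v$, so every edge of $c$ at $v$ is an edge of $c'$, and conversely. The neighbors of $v$ are then common vertices too. Going around the cycle, we see that $c$ and $c'$ have the same edges. Thus the cycles of the tuple split into pairs with the same edges, and different pairs are vertex-disjoint. The expectation factors over the pairs. By \eqref{EqPair} it vanishes unless every pair has the form $(c,\bar c)$, and then a pair of length $j$ contributes $\sigma_jn^{-j}$.

To specify a tuple of this form is to choose, for each $p<q$ and each $j$, the set of cycles $c$ of length $j$ in $[\min(m_p,m_q)]$ for which $c\in\gamma_p$ and $\bar c\in\gamma_q$. The chosen cycles must all be vertex-disjoint. The sizes $N_{pqj}$ of the sets must satisfy $\prod_{p<q}\prod_j(u_pu_q)^{jN_{pqj}}=u_1^{k_1}\cdots u_r^{k_r}$, which leaves finitely many possibilities. A fixed number of independent uniformly chosen cycles of given lengths are disjoint with probability $1-O(1/n)$. For given sizes, the number of choices is therefore
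\begin{equation*}
(1+o(1))\prod_{p<q}\,\prod_{j\geq1}\frac{1}{N_{pqj}!}\Big(\frac{n^jt_{pq}^j}{j}\Big)^{N_{pqj}}.
\end{equation*}
Each choice contributes $\prod_{p<q}\prod_j(\sigma_jn^{-j})^{N_{pqj}}$, so the powers of $n$ cancel. Summing over the sizes, we obtain in the limit the coefficient of $u_1^{k_1}\cdots u_r^{k_r}$ on the right side of \eqref{EqTarget}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
In a matching of $[m]$, the vertex $m$ is either unmatched or has one of $m-1$ partners. Hence $h_m=h_{m-1}-\frac{m-1}{n}y^2h_{m-2}$ for $m\geq2$, and the series $\rho_m:=yh_{m-1}/h_m$ satisfy
\begin{equation}\label{EqRho}
\rho_m=y+\frac{m-1}{n}\,y\,\rho_m\rho_{m-1}.
\end{equation}
From now on let $m=\lfloor nt\rfloor$. On the right sides of \eqref{EqG} and \eqref{EqRho}, the coefficient of $y^d$ involves only coefficients of degree less than $d$. Induction on $d$, for all fixed $\ell\geq0$ together, shows that $\rho_{m-\ell}\to g_t$ as $n\to\infty$.

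Lemmas \ref{LemDet} and \ref{LemCount} now give
\begin{equation*}
\frac{\det(1-yW_m)}{h_m(y)}=\sum_{k=0}^mA_{k,m}\,\rho_m\rho_{m-1}\cdots\rho_{m-k+1}
\mom\exp\Big(\mathcal{Y}_t(g_t)-\tfrac12\E[\mathcal{Y}_t(g_t)^2]\Big).
\end{equation*}
Indeed, the $\rho$'s have no constant term, so the coefficient of $y^d$ in the sum is a linear combination of $A_{0,m},\dots,A_{d,m}$ with convergent deterministic coefficients. For a series with constant term $1$, each coefficient of the logarithm is a fixed polynomial in the coefficients of the series. We may therefore take logarithms and then subtract expectations. The deterministic terms disappear, and we get
\begin{equation}\label{EqLog}
\log\det(1-yW_m)-\E\log\det(1-yW_m)\mom\mathcal{Y}_t(g_t).
\end{equation}

Finally, $\int_\R x^k(\mathbf{1}_{\lambda\leq x}-\mathbf{1}_{0\leq x})\,dx=-\lambda^{k+1}/(k+1)$ for every real $\lambda$. Sum this over the eigenvalues $\lambda$ of $W_m$ and subtract the expectation. Fubini's theorem applies because the eigenvalues have finite moments, and we find
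\begin{equation*}
\mathcal{M}_{k,t}=-\frac{\sqrt\pi}{k+1}\big(\operatorname{tr}W_m^{k+1}-\E\operatorname{tr}W_m^{k+1}\big).
\end{equation*}
Since $\log\det(1-yW_m)=-\sum_{k\geq0}\frac{y^{k+1}}{k+1}\operatorname{tr}W_m^{k+1}$, equations \eqref{EqLog} and \eqref{EqZ} say that
\begin{equation*}
\sum_{k\geq0}\mathcal{M}_{k,t}\,y^{k+1}\mom\sqrt\pi\,\mathcal{Y}_t(g_t)=\sum_{k\geq0}\mathcal{Z}_{k,t}\,y^{k+1}.
\end{equation*}
This is the assertion of the theorem.
\end{proof}

\begin{remark}
The hypothesis $\E[X_{1,2}^2]=0$ was used only for the second identity in \eqref{EqPair}. Suppose instead that the entries are real, with the other hypotheses unchanged. For $j\geq3$ the pairs $(c,c)$ and $(c,\bar c)$ then contribute equally, so the proof goes through with $\sigma_j=2$ for $j\geq3$. The limit is $\sqrt2\,\mathfrak{C}_{a/2,(b+1)/2}$, in agreement with the critical values $a=2$ and $b=3$ in \cite[Remark 1.7]{Ra}.
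\end{remark}

\section{Proof of Theorem \ref{ThmField}}

We use the conventions of \cite[Section 3]{Ra}. A field is identified with its integrals along semicircles against polynomials in $x(z)$, or equivalently with its modes. To condition a centered Gaussian family on the vanishing of some jointly Gaussian centered variables means to subtract its orthogonal projection onto their closed linear span.

\begin{proof}[Proof of Theorem \ref{ThmField}]
By \eqref{EqModes}, the modes $G_j$ of $\mathfrak{G}$ are independent, and the modes of $\mathfrak{C}_{a,b}$ have the joint law of $(\sqrt{\sigma_j}\,G_j)_{j\geq1}$. The only nonzero mode of $\eta_j$ is the $j$-th one, $G_j'(t)=-B_j(t^j)/\sqrt j$, which is an independent copy of $G_j$. We can thus treat each $j$ separately, and nothing changes when $\sigma_j=1$.

If $\sigma_j>1$, the $j$-th mode becomes $G_j+\sqrt{\sigma_j-1}\,G_j'$, which has the law of $\sqrt{\sigma_j}\,G_j$. If $\sigma_j<1$, the processes
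\begin{equation*}
U:=\sqrt{1-\sigma_j}\,G_j+\sqrt{\sigma_j}\,G_j',\qquad V:=\sqrt{\sigma_j}\,G_j-\sqrt{1-\sigma_j}\,G_j'
\end{equation*}
are independent of each other and each has the law of $G_j$. The condition in the theorem is $U\equiv0$. Since $G_j=\sqrt{1-\sigma_j}\,U+\sqrt{\sigma_j}\,V$, subtracting the projection leaves $\sqrt{\sigma_j}\,V$, as required.
\end{proof}

\end{document}
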